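# Online Resource Allocation with Samples: The Optimal Competitive Ratio for Any Number of Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $m$ units of a resource to agents of $k$ types whose expected rewards are unknown. Each agent is sampled with probability $p$ in a test period, and the others arrive in adversarial order. For two types, Golrezaei, Jaillet and Zhou (2022) obtained a competitive ratio of $1-O(1/(p\sqrt m))$. We show that for all $k\ge2$, $m\ge1$ and $p\le1/2$, with expected rewards bounded below by a small positive constant, the optimal ratio is
$$1-\Theta\left(\min\left\{1,\ \sqrt{\frac km}+\sqrt{\frac{k}{pm\ln k}}\right\}\right).$$
Our algorithm achieves this guarantee for every $p\in(0,1)$. For two types the ratio is $1-\Theta(1/\sqrt{pm})$, which improves the earlier guarantee and shows that it is not tight as $p\to0$. For many types, the optimal ratio requires learning from the rewards of accepted agents: algorithms that ignore this feedback lose an additional factor of order $\sqrt{\min\{1/p,\ln k\}}$ whenever $pm\ge k$.

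## 1. Introduction

A decision-maker who rations a new drug or product faces two uncertainties. She does not know how much demand will come from each group of agents, and she does not know which groups benefit most. A market test gives information about both, but tests are costly and there may be many groups. This leads to our question: *how small can the test be, relative to the inventory and the number of groups, if the allocation is to be nearly optimal?*

We work in the model of Golrezaei, Jaillet and Zhou (2022), henceforth GJZ. An adversary fixes the number of agents of each type. Each agent joins the test with probability $p$ and reveals a noisy reward. The remaining agents arrive in an order that may depend on the sample, and at most $m$ of them can be accepted. The main result of GJZ (their Theorem 1 and Proposition 2) is a competitive ratio of $1-O(1/(p\sqrt m))$ for two types, which tends to one when $p=\omega(1/\sqrt m)$. For more types they propose an algorithm without a proved guarantee.

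Two remarks place the problem in context. First, when rewards are observed before each decision, Faw, Singla and Wang (2026) obtain a ratio of $1-O(\sqrt{\log(pm)/(pm)})$ for a single resource in a closely related sampling model. They also show that this is tight up to the logarithm. Here an expected reward is never observed, and we prove that the number of types must then enter the bound.

Second, the feedback from accepted agents can come too late. If a type arrives last, its feedback cannot tell us how many units should have been saved for it. Our algorithm therefore uses the sample to learn *how much* demand lies above each reward level, and uses feedback to learn *which* agents make up that demand.

### 1.1. Our Contributions

**Impossibility results for algorithms that ignore feedback.** In Section 3, a simple booking-limit algorithm achieves the ratio $1-\frac{17}{\underline r}\sqrt{k/(pm)}$, where $\underline r$ is a lower bound on the expected rewards. For $k=2$, this reduces the loss in GJZ's guarantee by a factor of order $1/\sqrt p$ and gives asymptotic optimality for all $p=\omega(1/m)$. We then show that no algorithm that ignores feedback can improve on the order $\sqrt{k/(pm)}$.

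**An optimal algorithm.** Our main result, Theorem 1, reduces the loss to order $\sqrt{k/m}+\sqrt{k/(pm\ln k)}$. The bound is non-asymptotic. It needs no gap between rewards and no limit on the market size. It can tend to zero even when almost every type is missing from the sample.

**Upper bound on the competitive ratio of all algorithms.** Theorems 2 and 3 show that Theorem 1 is tight in $k$, $m$ and $p$ simultaneously for $p\le1/2$. Our results also correct the tightness claim of GJZ for vanishing $p$; see Remark 1.

### 1.2. Other Related Works

**Online decision-making with samples.** Kaplan et al. (2020) and Correa et al. (2021) study secretary problems in which part of an adversarial input is sampled. Ghuge et al. (2025), Faw et al. (2026) and Feng et al. (2026) treat several resources using few samples. In all these works, the value of a request is visible when it arrives. Our rule for assigning protected units is a nested policy (Ball and Queyranne 2009), written in the form of the rehearsal algorithm of Azar et al. (2014).

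**Multi-armed bandits.** Cheung et al. (2022) combine optimistic estimates with inventory control under adversarial arrivals. Lyu and Cheung (2023) combine bandit feedback with advice about total demand. Our optimistic index adapts the idea by which Audibert and Bubeck (2009) remove logarithmic factors from bandit regret.

**Estimation of functionals.** A sum over many coordinates can often be estimated more accurately, by a logarithmic factor, than by plugging in coordinate estimates. See Lepski et al. (1999), Cai and Low (2011), Valiant and Valiant (2011) and Wu and Yang (2016). The closest results are those of Jiao et al. (2018) on the $L_1$ distance and Tian et al. (2017) on populations of Bernoulli parameters. We take the method of moment-matching priors from this literature. Our estimator combines a deconvolution kernel (Stefanski and Carroll 1990) with the classical Poisson mixture form of the noncentral chi-square law (see Baringhaus and Grübel 2022). Our contribution is to carry the logarithmic gain over to irrevocable decisions under adversarial order.

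## 2. Model

There are $m\ge1$ units and $k\ge2$ types of unit-demand agents. Type $i\in[k]$ has $h_i\ge0$ agents. When served, each yields an independent Bernoulli reward with mean $r_i$. The decision-maker knows $k$, $m$ and $p\in(0,1)$, but not $\mathbf h$ or $\mathbf r$. We write $q=1-p$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1. Test Period and Sample Information

Each agent is sampled independently with probability $p$. The sample information $\boldsymbol\psi$ consists of the counts $s_i\sim\mathrm{Bin}(h_i,p)$ and the realized rewards of the sampled agents. The test uses none of the $m$ units.

### 2.2. Online Allocation Period

The other $n_i=h_i-s_i$ agents of each type arrive in a sequence $I$ of types, whose length is not announced. Each is irrevocably accepted or rejected on arrival, and an accepted agent reveals a realized reward. Our algorithms accept whole agents. Our impossibility results also hold when partial acceptance is allowed, as it is in GJZ.

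### 2.3. Performance Measure

Let $\mathrm{REW}_A(I,\boldsymbol\psi)$ be the sum of the expected rewards of the agents accepted by algorithm $A$. Let $\mathrm{OPT}(I)$ be the largest such sum over at most $m$ agents of $I$. Following GJZ, and reading $0/0$ as $1$, define
$$\mathrm{CR}_A(\underline r)=\inf_{\mathbf h,\ \mathbf r\in[\underline r,1]^k}\mathbb E_{\boldsymbol\psi}\left[\min_I\frac{\mathbb E[\mathrm{REW}_A(I,\boldsymbol\psi)]}{\mathrm{OPT}(I)}\right].\tag{1}$$
The minimum is over orders of the unsampled agents. The inner expectation is over the algorithm's randomness and its feedback. We also use the additive loss
$$\mathrm{LOSS}_A=\sup_{\mathbf h,\ \mathbf r\in[0,1]^k}\mathbb E_{\boldsymbol\psi}\Big[\max_I\big(\mathrm{OPT}(I)-\mathbb E[\mathrm{REW}_A(I,\boldsymbol\psi)]\big)\Big].$$

Small markets need separate care, because their optimum is small. The *guarded version* $A^+$ of $A$ serves agents first-come first-served if $\frac qp\sum_is_i\le m/2$, and runs $A$ otherwise.

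**Lemma 1 (From Loss to Ratio).** *For every algorithm $A$ and every $\underline r\in(0,1]$,*
$$\mathrm{CR}_{A^+}(\underline r)\ge1-\frac{4\,\mathrm{LOSS}_A}{\underline r\,m}-\frac8{pm}.$$

The proof is in Appendix A.

## 3. Impossibility Results for Algorithms That Ignore Feedback

Call an algorithm *sample-only* if it never uses rewards realized during the allocation period. The algorithm analyzed by GJZ is of this kind, and so is the following one.

> **Algorithm 1 (Booking Limits).**
> 1. Let $\hat n_i=qs_i/p$. Let $\hat r_i$ be the average sampled reward of type $i$, or $1/2$ if $s_i=0$.
> 2. Choose $\mathbf b$ to maximize $\sum_i\hat r_ib_i$ subject to $0\le b_i\le\hat n_i$ and $\sum_ib_i\le m$.
> 3. Accept the first $\lfloor b_i\rfloor$ arrivals of each type $i$.

**Proposition 1 (Sample-Only Algorithms).**

*(a) Algorithm 1 has loss at most $4\sqrt{km/p}$. Its guarded version has $\mathrm{CR}(\underline r)\ge1-\frac{17}{\underline r}\sqrt{k/(pm)}$.*

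*(b) If $p\le1/2$, every sample-only algorithm has $\mathrm{CR}(1/4)\le1-c\min\{1,\sqrt{k/(pm)}\}$.*

Part (a) is proved in Appendix A and part (b) in Appendix C. Any improvement in the order of the loss must therefore use feedback.

## 4. Online Resource Allocation Algorithm with Samples and Feedback

Our target accuracy is
$$\varepsilon=\sqrt{\frac km}+\sqrt{\frac k{pm\ln k}}.\tag{2}$$
If $p>1/2$ or $\varepsilon>1$, Algorithm 1 already has loss at most $6\varepsilon m$, and we define Algorithm 2 to be Algorithm 1. In describing Algorithm 2 and in Lemmas 2–6, we therefore assume $p\le1/2$ and $\varepsilon\le1$. Set
$$L=\lceil\ln k\rceil,\quad W=\min\{1,L\varepsilon\},\quad J=\lceil8W/\varepsilon\rceil,\quad \mathcal J=\{-J+1,\dots,J\}\setminus\{0\}.$$
We will repeatedly use
$$k+\frac k{p\ln k}\le\varepsilon^2m,\qquad \varepsilon\le W,\qquad J\le8L,\qquad J\varepsilon\le9.\tag{3}$$

The algorithm first discards surplus demand and sets aside the types that are clearly good or clearly bad. For the remaining *middle* types, it chooses a reference price $\hat\theta$ and protects units for agents whose optimistic reward estimates are high relative to that price.

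**Definition 1 (Nested Protection Policy).** Given integers $Q=P_{-J}\ge\dots\ge P_J\ge P_{J+1}=0$, give the tag $j$ to $P_j-P_{j+1}$ units. An agent with score $z$ receives the free unit with the largest tag not exceeding $\max\{z,-J\}$. If there is no such unit, the agent is rejected.

Demand above a sharp reward threshold is hard to estimate. We smooth the threshold by multiplying each agent's distance from the price by an independent random variable $\xi\in[1,2]$. This changes the cost of a wrong decision, measured against the price, by at most a factor of two. We let $1/\xi$ have density $4\sin^2(2\pi x)$ on $[1/2,1]$, and write
$$f_{j,\theta}(r)=\Pr\big(\xi(r-\theta)\ge j\varepsilon\big).$$

The following estimator of smoothed demand will be applied to one batch of the sample.

**Definition 2 (Deconvolution Estimator).** Let $p'=p/(3-2p)$ and $\mu=-\ln(1-p')$. Fix a smooth, real, radial function $\zeta$ on $\mathbb R^2$, supported in the unit disc, with $\zeta(0)=1$. Let $K$ be the function with Fourier transform $\zeta(2\omega/\sqrt{\ln k})\,e^{|\omega|^2/2}$.

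Give each agent in the batch an independent weight, distributed as $\mathrm{Poi}(\mu)$ conditioned to be positive. Let $N_{i1}$ and $N_{i2}$ be the total weights of the type $i$ agents with rewards $1$ and $0$, respectively. Draw $V_i\in\mathbb R_+^2$ with independent coordinates satisfying $V_{il}^2\sim\chi^2_{2N_{il}+1}$. Set
$$\hat T_j(\theta)=\frac{1-p'}{2\mu}\sum_{i\text{ middle}}(K*\phi)(V_i),\qquad \phi(x)=|x|^2f_{j,\theta}\big(x_1^2/|x|^2\big),\quad\phi(0)=0.$$
The sum includes middle types that are absent from the batch.

The algorithm uses two absolute constants $C_0$ and $C_1$, fixed in Appendix B.4. Write $\Delta_j=C_0m/j^2$.

> **Algorithm 2 (Allocation with Samples and Feedback).**
>
> 1. *Splitting.* Put each sampled agent into one of three batches, uniformly and independently. Let $a_i$ be the number of type $i$ agents in batch 1. Let $\hat r_i$ be their average reward, or $1/2$ if $a_i=0$.
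>
> 2. *Screening.* Call type $i$ *frequent* if $a_i\ge a^*:=12L/\varepsilon^2$, and set $\kappa_i=1$ for all other types. Go through the frequent types in decreasing order of $\hat r_i$, making each $\kappa_i\in[0,1]$ as large as possible subject to $\sum_{i\text{ frequent}}\kappa_ia_i\le4pm$. Each type $i$ agent outside batch 1, whether sampled or arriving, is *retained* independently with probability $\kappa_i$. Reject all arrivals that are not retained.
>
> 3. *Localization.* For a set of types, let $\hat n(\cdot)$ be $3q/p$ times its number of retained agents in batch 2. If $\hat n([k])<m$, serve retained arrivals first-come first-served and skip the rest. Otherwise let $\tau$ be the largest $x$ with $\hat n(\hat r\ge x)\ge m$. Call type $i$ *high* if $\hat r_i>\tau+2W$, *low* if $\hat r_i<\tau-2W$, and *middle* otherwise. Set
> $$Q=\lfloor m-\hat n(\text{high})\rfloor,\qquad R=\lceil\hat n(\text{middle})\rceil-Q.$$
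>
> 4. *Protection levels.* Let $\Theta$ consist of $J+1$ equally spaced points spanning $[\tau_-,\tau_+]:=[\tau-W,\tau+W]\cap[0,1]$. Compute $\hat T_j(\theta)$ from the retained agents of batch 3. Choose $\hat\theta\in\Theta$ to minimize
> $$\hat\Gamma(\theta)=\sum_{j=1}^J(\hat T_j(\theta)-Q)^++\sum_{j=-J+1}^{-1}(Q-\hat T_j(\theta))^+.$$
> For $-J<j\le J$, set $P_j=\max_{l\in\mathcal J,\,l\ge j}\lceil\min\{Q,\hat T_l(\hat\theta)\}-\Delta_l\rceil^+$.
>
> 5. *Allocation.* Reject low agents. Serve high agents first-come first-served from $m-Q$ units. Cut the retained arrivals of each middle type into consecutive *blocks* of size $\lceil m/\sqrt k\rceil$. If middle agent $t$ arrives when his block has had $\nu$ acceptances with average reward $\bar Y_\nu$, his *index* is
> $$u_t=\bar Y_\nu+\varepsilon(\nu\varepsilon^2)^{-3/4}+C_1\varepsilon,$$
> or $1+C_1\varepsilon$ if $\nu=0$. Draw a fresh multiplier $\xi_t$ and apply Definition 1 with score $\xi_t(u_t-\hat\theta)/\varepsilon$. Once $R$ middle agents have been rejected (at the outset, if $R=0$), ignore the tags and accept middle agents while any of the $Q$ units remains.

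The definition of $\tau$ gives $\hat n(\hat r>\tau)<m\le\hat n(\hat r\ge\tau)$. Hence $0\le Q\le m$ and $R\ge0$.

### 4.1. Competitive Ratio of Algorithm 2

We fix all randomness in advance. Number the agents of each type and let them arrive in that order, which loses nothing because $I$ records only types. Attach a retention coin and a multiplier to each agent. Attach to each block an infinite Bernoulli sequence whose $\nu$th term is the reward of its $\nu$th accepted agent. Our pathwise bounds will then hold for all orders at once.

From now on, *high*, *middle* and *low agents* are retained arrivals. We write $r_t$ and $\hat r_t$ for the values associated with the type of agent $t$. Lemmas 2–6 are proved in Appendix B.

Let $N$ be the total number of retained agents, and let $\mathcal E=\{N\le200L^2m\}$. Let $\mathrm{OPT}'$ be the optimum over the retained arrivals.

**Lemma 2 (Screening).** *We have $\Pr(\mathcal E^{\mathsf C})\le3\varepsilon^2$ and $\mathbb E[\mathrm{OPT}-\mathrm{OPT}']\le C\varepsilon m$.*

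Next we reduce the problem to the middle agents. Let $n(\cdot)$ count the retained arrivals in a set of types, and define the errors
$$e_t=(|\hat r_t-r_t|-W)^+,\qquad X=\sum_{t\text{ arriving}}e_t,\qquad \eta=1+2\max_x|n(\hat r\ge x)-\hat n(\hat r\ge x)|.$$
For a set $S'$ of middle agents, let
$$\Phi(S')=\sum_{t\text{ middle},\,t\notin S'}(r_t-\hat\theta-\varepsilon)^++\sum_{t\in S'}(\hat\theta+\varepsilon-r_t)^+.$$
Let $S$ be the set of middle agents that the algorithm accepts.

**Lemma 3 (Localization).** *We have $\mathbb E X\le\varepsilon m$ and $\mathbb E[\eta\mathbf 1_{\mathcal E}]\le C\varepsilon m$. If $\hat n([k])<m$, then $\mathrm{OPT}'-\mathrm{REW}\le\eta$. Otherwise,*
$$\mathrm{OPT}'-\mathrm{REW}\le\Phi(S)+\varepsilon m+X+5\eta.$$

In Lemmas 4–6 we condition on batch 1 and its rewards, on the membership of batch 2, and on the retention coins. We consider only outcomes for which $\mathcal E$ holds and Step 4 is reached. Each remaining retained agent is then independently in batch 3 with probability $p'$, and otherwise arrives.

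Let $T_j(\theta)$ count the middle agents with $\xi_t(r_t-\theta)\ge j\varepsilon$.

**Lemma 4 (Demand Estimation).** *For $\theta\in\Theta$ and $j\in\mathcal J$,*
$$|\mathbb E\hat T_j(\theta)-\mathbb ET_j(\theta)|\le Cm/j^2,\qquad \operatorname{Var}\hat T_j(\theta)\le CL^3m^2/\sqrt k.$$

An error of one unit in one protection level will cost about $\varepsilon$. Since the biases in Lemma 4 are summable over $j$, their total cost is $O(\varepsilon m)$.

Let $\underline u_t$ be the infimum, over all $\nu\ge0$, of the index of the block containing $t$. Let $\underline T_j(\theta)$ count the middle agents with $\xi_t(\underline u_t-\theta)\ge j\varepsilon$. The *good event* $\mathcal G$ is that, for all $\theta\in\Theta$ and $j\in\mathcal J$,
$$|\hat T_j(\theta)-T_j(\theta)|\le\Delta_j\quad\text{and}\quad\underline T_j(\theta)\ge\min\{Q,\hat T_j(\theta)\}-\Delta_j.\tag{4}$$
This event does not depend on the order of arrivals.

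**Lemma 5 (Good Event).** *We have $\Pr(\mathcal G^{\mathsf C})\le CL^9/\sqrt k$.*

**Lemma 6 (Middle Agents).** *There is a random variable $Z\ge0$, not depending on the order, with $\mathbb EZ\le C\varepsilon m$ and*
$$\Phi(S)\le C(\varepsilon m+X+\eta+Z)+CL^3\varepsilon m\,\mathbf 1_{\mathcal G^{\mathsf C}}\quad\text{for every order.}$$

These lemmas give our main result.

**Theorem 1 (Competitive Ratio of Algorithm 2).** *There is an absolute constant $C$ such that, for all $k\ge2$, $m\ge1$ and $p\in(0,1)$, Algorithm 2 has loss at most $C\varepsilon m$. For every $\underline r\in(0,1]$, its guarded version satisfies*
$$\mathrm{CR}(\underline r)\ \ge\ 1-\frac C{\underline r}\left(\sqrt{\frac km}+\sqrt{\frac k{pm\ln k}}\right).$$

*Proof.* For the loss, we may assume $p\le1/2$ and $\varepsilon\le1$. Outcomes outside $\mathcal E$ contribute at most $3\varepsilon^2m$. Lemmas 2, 3, 5 and 6 then give
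$$\mathrm{LOSS}\le\mathbb E\max_I(\mathrm{OPT}-\mathrm{REW})\le C\varepsilon m\,(1+L^{12}/\sqrt k).$$
The last factor is bounded over $k\ge2$. The bound on the ratio is trivial if $\varepsilon>1$. Otherwise it follows from Lemma 1 and $1/(pm)\le\varepsilon^2\le\varepsilon$. ∎

### 4.2. A Simple Example

Take $m=k^2$ and $p=1/(k\sqrt{\ln k})$. A market of size $O(m)$ produces $o(k)$ samples in expectation, so almost every type is absent from the test. By Proposition 1(b), the ratio of every sample-only algorithm stays bounded away from one. For fixed $\underline r$, Theorem 1 gives the ratio $1-O((\ln k)^{-1/4})$.

## 5. Upper Bound on the Competitive Ratio of All Deterministic and Randomized Algorithms

We begin with two types, where uncertainty about demand already determines the rate.

**Theorem 2 (Upper Bound for Two Types).** *Let $p\le1/2$. Fix known rewards $r_1>r_2>0$, let $\alpha=r_2/r_1$, and take the infimum in (1) over $\mathbf h$ only. Every algorithm has competitive ratio at most*
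$$1-\frac{\min\{\alpha,1-\alpha\}}{32}\min\left\{1,\frac1{\sqrt{pm}}\right\}.$$

With more types, both terms of (2) are necessary.

**Theorem 3 (Upper Bound for $k$ Types).** *For all $k\ge2$, $m\ge1$ and $p\le1/2$, every algorithm has $\mathrm{CR}(1/4)\le1-c\min\{1,\varepsilon\}$.*

The proofs are in Appendix C. The first term of (2) is the cost of identifying the better types. For the second, a large group of agents with reward $1/2$ arrives first. The algorithm must decide how many of them to accept without being able to tell whether most later agents are slightly better or slightly worse.

**Corollary 1 (Optimal Competitive Ratio).** *Fix $\underline r\in(0,1/4]$ and let $p\le1/2$. Then $\sup_A\mathrm{CR}_A(\underline r)=1-\Theta(\min\{1,\varepsilon\})$. In particular, the optimal ratio tends to one if and only if $m/k\to\infty$ and $pm\ln k/k\to\infty$.*

**Remark 1.** Theorems 2 and 3 of GJZ state an upper bound of $1-\Theta(1/(p\sqrt m))$ for every $p=\omega(1/\sqrt m)$. This agrees with our results for constant $p$, but Proposition 1(a) rules it out when $p\to0$. Their proof takes $\mathbb E|s_1-hp|$, for $s_1\sim\mathrm{Bin}(h,p)$, to be of order $\sqrt{(1-p)h/p}$. This quantity is at most the standard deviation $\sqrt{p(1-p)h}$.

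## 6. Concluding Remarks and Future Directions

We have determined how the optimal competitive ratio depends on the inventory, the sampling probability and the number of types. For a fixed number of types, booking limits computed from the sample are optimal in order. For many types and a small test, feedback improves the order of the loss.

The constant in our proof of Theorem 1 is very large, so we make no claim that Algorithm 2 outperforms Algorithm 1 at practical sizes. A simpler algorithm with the same rate would be valuable. We also leave open the optimal dependence on $\underline r$ and the corresponding rate for several resources.

## Appendix A. Proofs of Lemma 1 and Proposition 1(a)

Consider a group of $h$ agents, of whom $s$ are sampled. Put $n=h-s$ and $\hat n=qs/p$. Then $n-\hat n$ has mean zero and variance $hq/p$, while $\max\{n,\hat n\}\ge qn+p\hat n=qh$. Hence
$$\mathbb E\frac{(n-\hat n)^2}{\max\{n,\hat n\}}\le\frac1p,\tag{5}$$
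where the fraction is read as zero if $h=0$.

### A.1. Proof of Lemma 1

Apply (5) to the whole market. If $\hat n\le m/2$ and $n\le m$, everyone is accepted. If $\hat n>m/2$ and $n\ge m/4$, then $A$ is run and $\mathrm{OPT}\ge\underline rm/4$. These outcomes reduce the expected ratio by at most $4\,\mathrm{LOSS}_A/(\underline rm)$.

In every other outcome, $|n-\hat n|\ge\max\{n,\hat n\}/2\ge m/4$, so the fraction in (5) is at least $m/8$. By Markov's inequality, this has probability at most $8/(pm)$. ∎

### A.2. Proof of Proposition 1(a)

Define
$$D_1=\sum_i\frac{(n_i-\hat n_i)^2}{\max\{n_i,\hat n_i\}},\qquad D_2=\sum_i\hat n_i(\hat r_i-r_i)^2.$$
By (5), $\mathbb ED_1\le k/p$. Conditioning on the counts gives $\mathbb ED_2\le k/(4p)$.

Let $\mathbf x^*$ be an optimal allocation, and set $x_i'=\min\{x_i^*,\hat n_i\}$ and $x_i=\min\{b_i,n_i\}$. For $a>0$, $a'\ge0$ and $0\le y\le a$,
$$(y-a')^+\le\frac ya(a-a')^+\le\sqrt y\,\frac{|a-a'|}{\sqrt{\max\{a,a'\}}}.$$
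By Cauchy–Schwarz, $\|\mathbf x^*-\mathbf x'\|_1$ and $\|\mathbf b-\mathbf x\|_1$ are therefore at most $\sqrt{mD_1}$. Since $\mathbf x,\mathbf x'\le\hat{\mathbf n}$, both $|(\hat{\mathbf r}-\mathbf r)\cdot\mathbf x|$ and $|(\hat{\mathbf r}-\mathbf r)\cdot\mathbf x'|$ are at most $\sqrt{mD_2}$. Also $\hat{\mathbf r}\cdot\mathbf x'\le\hat{\mathbf r}\cdot\mathbf b$ by the choice of $\mathbf b$.

Rounding costs at most $k$, so under every order the loss is at most $2\sqrt{mD_1}+2\sqrt{mD_2}+k$. Its expectation is at most $3\sqrt{km/p}+k$. This proves the loss bound when $k\le m$, and the bound is trivial otherwise.

If $pm\ge64$, then $8/(pm)\le1/\sqrt{pm}$, and Lemma 1 gives the stated ratio. If $pm<64$, the stated ratio is negative. ∎

## Appendix B. Proofs of Statements in Section 4.1

### B.1. Proof of Lemma 2

Let $\lambda_i=h_ip/3=\mathbb Ea_i$. By Chernoff bounds, the inequalities
$$a_i<\max\{a^*,2\lambda_i\},\qquad\lambda_i\le2\max\{a^*,a_i\}\qquad(i\in[k])$$
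all hold except with probability $2ke^{-a^*/6}\le2\varepsilon^2$. Condition on an outcome of batch 1 for which they hold.

The variable $N$ is a sum of independent indicators. By (3), its mean is at most
$$\sum_i\kappa_ih_i\le\frac6p(ka^*+4pm)\le96L^2m.$$
Chebyshev's inequality gives $\Pr(N>200L^2m)\le1/m\le\varepsilon^2$, which proves the first claim.

For the second claim, suppose that some $\kappa_i<1$, since otherwise no agent is discarded. Then $\sum_{i\text{ frequent}}\kappa_ia_i=4pm$. A frequent type has $a_i<2\lambda_i$, and hence $h_i-a_i\ge a_i/p$. An agent outside batch 1 arrives with probability at least $1/2$. So the number of retained arrivals of frequent types has mean at least $2m$. By Chebyshev's inequality, it is less than $m$ with probability at most $2/m$.

When this number is at least $m$, we can replace each discarded agent in an optimal solution by an unused retained arrival of a frequent type. No replacement lowers $\hat r$, so the total cost is at most $2m\max_{i\text{ frequent}}|\hat r_i-r_i|$. Given the counts $a_i$, the sub-Gaussian maximal inequality bounds the expectation of this cost by $2m\sqrt{\ln(2k)/(2a^*)}\le\varepsilon m$. The exceptional events cost at most $m(2\varepsilon^2+2/m)\le4\varepsilon m$. ∎

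### B.2. Proof of Lemma 3

*Part 1: the errors.* If $W=1$, then $X=0$. Otherwise $W=L\varepsilon$. We have $e_t\le(\hat r_t-r_t)^2/(4W)$ and
$$\mathbb E(\hat r_i-r_i)^2\le\mathbb E\frac1{2(a_i+1)}\le\frac3{2p(h_i+1)}.$$
Thus $\mathbb EX\le3k/(8pL\varepsilon)\le\varepsilon m$ by (3).

Condition on batch 1 and the retention coins, and sort the retained agents by decreasing $\hat r$. The variables $\mathbf 1(\text{arrives})-(3q/p)\mathbf 1(\text{in batch 2})$ are independent, with mean zero and variance at most $3/p$. The differences defining $\eta$ are partial sums of these variables. On $\mathcal E$, Doob's inequality and (3) give
$$\mathbb E\eta\le1+4\sqrt{3N/p}\le1+CL\varepsilon m\sqrt{\ln k/k}\le C\varepsilon m.$$

*Part 2: the loss.* If $\hat n([k])<m$, at most $\eta$ retained arrivals are rejected, which proves the claim. Otherwise, the definitions of $\tau$, $Q$, $R$ and $\eta$ give
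$$\begin{gathered}|n(\text{high})-(m-Q)|\le\eta,\qquad|n(\text{middle})-(Q+R)|\le\eta,\\ n(\text{middle},\hat r>\tau)\le Q+\eta,\qquad n(\text{middle},\hat r\ge\tau)\ge Q-\eta.\end{gathered}\tag{6}$$
So at most $\eta$ high agents are rejected, and at most $\eta$ of their units are unused. If one of the $Q$ middle units is unused, then at most $R$ middle agents were rejected. Hence
$$|S|\ge Q-\eta.\tag{7}$$

Put $\lambda=\hat\theta+\varepsilon\in[0,2]$. Since $\mathrm{OPT}'\le\lambda m+\sum_t(r_t-\lambda)^+$, with sums over retained arrivals,
$$\mathrm{OPT}'-\mathrm{REW}\le\lambda\cdot\#\{\text{unused units}\}+\sum_{t\text{ rejected}}(r_t-\lambda)^++\sum_{t\text{ accepted}}(\lambda-r_t)^+.$$
Unused units and rejected high agents contribute at most $5\eta$. A low agent has $r_t\le\hat\theta+e_t$, and a high agent has $r_t\ge\hat\theta-e_t$. So low agents and accepted high agents contribute at most $\varepsilon m+X$. Middle agents contribute $\Phi(S)$. ∎

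### B.3. Proof of Lemma 4

*Part 1: smoothness.* Write $f=f_{j,\theta}$ and $w=|j|\varepsilon\le9$. Let $G$ be the distribution function of $1/\xi$. Then $f(r)=G((r-\theta)/(j\varepsilon))$ for $j>0$, and $f(r)=1-G((r-\theta)/(j\varepsilon))$ for $j<0$. Since $G''(x)=8\pi\sin(4\pi x)$ on $[1/2,1]$, the function $f$ is twice continuously differentiable, and $f''\ge0$ wherever $f\le1/2$. Thus
$$0\le f'\le4/w,\qquad|f''|\le8\pi/w^2,\qquad f''\ge-16\pi f/w^2.\tag{8}$$

Put $B=81/w^2\ge1$, so that $|f'|\le\sqrt B$ and $|f''|\le B$. In polar coordinates, $\phi=\rho^2g(\alpha)$ with $g(\alpha)=f(\cos^2\alpha)$. In the polar frame, the gradient of $\phi$ is $\rho(2g,g')$ and its Hessian is $\left(\begin{smallmatrix}2g&g'\\g'&2g+g''\end{smallmatrix}\right)$. The Hessian has norm at most $6B$, and the gradient is continuous at the origin. Therefore
$$|\nabla\phi(x)|\le\sqrt{5B}\,|x|,\qquad|\phi(x+z)-\phi(x)-\nabla\phi(x)\cdot z|\le3B|z|^2.\tag{9}$$

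*Part 2: the kernels.* Let $K_0$ be the convolution of $K$ with the standard Gaussian density. Its Fourier transform is $\zeta(2\omega/\sqrt{\ln k})$. Both kernels are radial Schwartz functions with integral one. By scaling, $\int|z|^2|K_0(z)|\,dz\le C/\ln k$.

The transform of $K$ is supported in a disc of radius $\frac12\sqrt{\ln k}$. There, it and its derivatives up to order six are bounded by $CL^3k^{1/8}$. Fourier inversion gives
$$(1+|z|^2)^3|K(z)|\le CL^4k^{1/8}\le Ck^{1/4},$$
so $\int|z|^2|K(z)|\,dz\le Ck^{1/4}$. Both kernels have zero first moments, and (9) yields
$$\|K_0*\phi-\phi\|_\infty\le CB/\ln k,\qquad\|K*\phi-\phi\|_\infty\le CBk^{1/4}.\tag{10}$$

*Part 3: an exact Gaussian representation.* For a middle type $i$, let $d_i$ be the number of its retained agents outside batches 1 and 2, so that $\sum_id_i\le N$. Give each of these agents an independent latent $\mathrm{Ber}(r_i)$ variable, which is his realized reward if he falls in batch 3. Let $A_i\sim\mathrm{Bin}(d_i,r_i)$ be their sum.

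Assign weight zero to agents outside batch 3. Since $p'=1-e^{-\mu}$, all the weights are then independent $\mathrm{Poi}(\mu)$ variables. Given $A_i$, the totals $N_{i1}$ and $N_{i2}$ are independent Poisson variables with means $v_1^2/2$ and $v_2^2/2$, where
$$v=\big(\sqrt{2\mu A_i},\ \sqrt{2\mu(d_i-A_i)}\big).$$
For $s\ge0$ and $l\in\{1,2\}$, it follows that
$$\mathbb E[e^{-sV_{il}^2}\mid A_i]=\mathbb E[(1+2s)^{-N_{il}-1/2}\mid A_i]=(1+2s)^{-1/2}e^{-sv_l^2/(1+2s)}.$$
This is the Laplace transform of $(v_l+\gamma_l)^2$, where $\gamma$ is a standard Gaussian vector. The function $K*\phi$ is even in each coordinate. Given $A_i$, the variable $(K*\phi)(V_i)$ therefore has the law of $(K*\phi)(v+\gamma)$, whose mean is $(K_0*\phi)(v)$.

*Part 4: bias and variance.* Put $H_i=(K*\phi)(V_i)/(2\mu)$. We have $\phi(v)/(2\mu)=d_if(A_i/d_i)$, read as zero if $d_i=0$. By Taylor's theorem, this quantity has bias at most $B/8$ and mean squared error at most $Bd_i/4$ as an estimate of $d_if(r_i)$. Combining this with (9), (10) and $|v|^2=2\mu d_i$ gives
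$$|\mathbb EH_i-d_if(r_i)|\le CB\Big(1+\frac1{\mu\ln k}\Big),\qquad\operatorname{Var}H_i\le C\Big(\frac{B^2\sqrt k}{\mu^2}+\frac{Bd_i}\mu\Big).$$

Now $\mathbb ET_j(\theta)=(1-p')\sum_id_if(r_i)$ and $\mu\ge p/3$. By (3), the total bias is at most $CB\varepsilon^2m\le Cm/j^2$. The $H_i$ are independent, and (3) also gives $B/\mu\le CLm/k$. Summing their variances gives at most $CL^3m^2/\sqrt k$. ∎

### B.4. Proof of Lemma 5

*Part 1: shortfall of an index.* Fix a block with mean reward $r$ and reward sequence $Y_1,Y_2,\dots$. Put $M_\nu=\sum_{l\le\nu}(Y_l-r)$ and $\beta_\nu=\varepsilon(\nu\varepsilon^2)^{-3/4}$. Hoeffding's and Doob's inequalities give
$$\mathbb E\max_{l\le\nu}|M_l|^a\le C\nu^{a/2}\qquad(1\le a\le8).\tag{11}$$

Let $D=\sup_{\nu\ge1}(r-\bar Y_\nu-\beta_\nu)^+$ and $M_\nu^*=\max_{l\le2\nu}|M_l|/\nu$. Grouping the terms of the supremum into dyadic ranges gives
$$D^2\le\sum_{\nu=1,2,4,\dots}\big((M_\nu^*-\beta_{2\nu})^+\big)^2\le\sum_{\nu=1,2,4,\dots}\min\big\{(M_\nu^*)^2,\ (M_\nu^*)^8/\beta_{2\nu}^6\big\}.$$
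By (11), the term indexed by $\nu$ has mean at most $C\varepsilon^2\min\{(\nu\varepsilon^2)^{-1},(\nu\varepsilon^2)^{1/2}\}$. Summing the two geometric series gives $\mathbb ED^2\le C_1^2\varepsilon^2$ for an absolute constant $C_1$. This fixes $C_1$.

Every index of the block is at least $U=r+C_1\varepsilon-D$. Moreover,
$$U\le r+C_1\varepsilon,\qquad\mathbb EU\ge r,\qquad\mathbb E(U-r)^2\le2C_1^2\varepsilon^2.$$
For $f=f_{j,\theta}$, Taylor's theorem and (8) give
$$f(U)\ge f(r)+f'(r)(U-r)-\frac{8\pi}{w^2}(U-r)^2\max\{f(U),f(r)\}.$$
Considering $U>r$ and $U\le r$ separately, we see that
$$(U-r)^2\max\{f(U),f(r)\}\le C_1^2\varepsilon^2f(U)+(U-r)^2f(r).$$
Taking expectations yields $(1+8\pi C_1^2/j^2)\,\mathbb Ef(U)\ge(1-16\pi C_1^2/j^2)f(r)$. Hence
$$\mathbb Ef(U)\ge(1-C/j^2)^+f(r).\tag{12}$$

*Part 2: concentration.* Fix $\theta$ and $j$, and let $F=\sum_{t\text{ middle}}f(r_t)$. The variables $F$ and $T_j(\theta)$ have the same mean, and each has variance at most $N$.

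Let $T'$ count the middle agents with $\xi_t(U_t-\theta)\ge j\varepsilon$, where $U_t$ is the variable $U$ of the block containing $t$. Then $T'\le\underline T_j(\theta)$. Given the set of arrivals, different blocks contribute independently to $T'$. Each block has size at most $2m/\sqrt k$, so the conditional variance of $T'$ is at most $2mN/\sqrt k$. By (12), its conditional mean is at least $\min\{Q,F\}-Cm/j^2$.

Since $m\ge k$, these three variances are at most $CL^3m^2/\sqrt k$. The same bound holds for $\hat T_j(\theta)$ by Lemma 4. By Chebyshev's inequality, all four variables lie within $m/J^2$ of their respective means, except with probability $CL^3J^4/\sqrt k$. In that case, the bias bound of Lemma 4 gives both inequalities in (4), provided the absolute constant $C_0$ is large enough. This fixes $C_0$. A union bound over at most $2J(J+1)$ pairs $(\theta,j)$ completes the proof. ∎

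### B.5. Proof of Lemma 6

Every middle agent satisfies $|r_t-\hat\theta|\le4W+e_t$. Hence $\Phi(S)\le5WN+X\le CL^3\varepsilon m+X$ always holds. It remains to treat $\mathcal G$. Let $S^\circ$ be the set of middle agents that would be accepted if the tags were never ignored. Below, $u_t$ denotes the index in that run.

*Part 1: the cost of optimism.* For each block, put $\Sigma=\sum_{\nu\ge1}(\bar Y_\nu-r-\varepsilon)^+$. By (11),
$$\mathbb E\Sigma\le C\sum_{\nu\ge1}\min\{\nu^{-1/2},\nu^{-2}\varepsilon^{-3}\}\le C/\varepsilon.$$
Also, $\sum_{\nu=1}^x\beta_\nu\le4\varepsilon^{-1/2}x^{1/4}\le\varepsilon x+3/\varepsilon$. If a block has $x$ acceptances, the sum of $(u_t-r_t)^+$ over them is therefore at most $(C_1+2)\varepsilon x+\Sigma+4/\varepsilon$. Consequently,
$$\sum_{t\in S^\circ}(u_t-r_t)^+\le Z:=(C_1+2)\varepsilon m+\sum_{\text{blocks}}(\Sigma+4/\varepsilon).$$
There are at most $k+N\sqrt k/m\le Ck$ blocks, so $\mathbb EZ\le C\varepsilon m$ by (3). From here on, assume $\mathcal G$.

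*Part 2: all protected units are used.* By (4), at least $P_j$ agents have score at least $j$, for every $j>-J$. Suppose that a unit with such a tag $j$ stayed free. Then every agent with score at least $j$ received one of the other $P_j-1$ units with tag at least $j$, a contradiction.

So only units with tag $-J$ can stay free, and if one does, nobody is rejected. The run thus rejects exactly $(n(\text{middle})-Q)^+$ agents, which is at most $R+\eta$ by (6). It agrees with the actual run through the $R$th rejection, so $|S\setminus S^\circ|\le\eta$. By (7), $|S^\circ\setminus S|\le2\eta$. Therefore
$$\Phi(S)\le\Phi(S^\circ)+6\eta.\tag{13}$$

*Part 3: the loss of the nested policy.* Put $y_t=\xi_t(r_t-\hat\theta)/\varepsilon$, so that $|y_t|\le J+2e_t/\varepsilon$. Since $\xi_t\ge1$, a rejected agent contributes at most $\varepsilon(y_t-1)^+\le\varepsilon\lfloor y_t\rfloor^+$ to $\Phi(S^\circ)$. An accepted agent contributes at most $\varepsilon(1+(-y_t)^+)\le\varepsilon(2+\lfloor y_t\rfloor^+-y_t)$. Hence
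$$\Phi(S^\circ)\le\varepsilon\Big(\sum_{j=1}^JT_j(\hat\theta)-\sum_{t\in S^\circ}y_t+2Q\Big)+2X.$$

An agent who receives a tag $j>-J$ has $y_t\ge j-2(u_t-r_t)^+/\varepsilon$. An agent who receives the tag $-J$ has $y_t\ge-J-2e_t/\varepsilon$. Free units have negative tags, and the sum of all tags is $\sum_{j=1}^JP_j-\sum_{j=-J+1}^0(Q-P_j)$. It follows that
$$\Phi(S^\circ)\le\varepsilon\Big(\sum_{j=1}^J(T_j(\hat\theta)-P_j)+\sum_{j=-J+1}^{-1}(Q-P_j)+3Q\Big)+4X+2Z.$$
Using $P_j\ge\min\{Q,\hat T_j(\hat\theta)\}-\Delta_j$, (4) and $\sum_j\Delta_j\le Cm$, we obtain
$$\Phi(S^\circ)\le\varepsilon\hat\Gamma(\hat\theta)+C\varepsilon m+4X+2Z.\tag{14}$$

*Part 4: a good price exists.* Let $\tilde r_t$ be the point of $[\hat r_t-W,\hat r_t+W]$ nearest to $r_t$. Then $\tilde r_t\in[0,1]$ and $|\tilde r_t-r_t|=e_t$. If $\tilde r_t>\tau_+$, then $\hat r_t>\tau$. If $\hat r_t\ge\tau$, then $\tilde r_t\ge\tau_-$.

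By (6), there is thus a smallest $\theta^*\in[\tau_-,\tau_+]$ such that at most $Q+\eta$ middle agents have $\tilde r_t>\theta^*$. At least $Q-\eta$ middle agents have $\tilde r_t\ge\theta^*$. This follows from (6) if $\theta^*=\tau_-$, and from minimality otherwise.

Choose $\theta'\in\Theta$ within $\varepsilon/4$ of $\theta^*$, and put $y_t'=\xi_t(r_t-\theta')/\varepsilon$. Then
$$\begin{aligned}(T_j(\theta')-Q)^+&\le\eta+\#\{t:\tilde r_t\le\theta^*,\ y_t'\ge j\}&&(j\ge1),\\(Q-T_j(\theta'))^+&\le\eta+\#\{t:\tilde r_t\ge\theta^*,\ y_t'<j\}&&(j\le-1).\end{aligned}$$
If $\tilde r_t\le\theta^*$, then $y_t'\le1/2+2e_t/\varepsilon$, so $t$ is counted in the first line for at most $4e_t/\varepsilon$ values of $j$. The second line is symmetric. Summing, and using (3) and (4), gives
$$\varepsilon\hat\Gamma(\hat\theta)\le\varepsilon\hat\Gamma(\theta')\le C\varepsilon m+18\eta+8X.$$
Together with (13) and (14), this proves the lemma. ∎

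## Appendix C. Proofs of Theorems 2 and 3 and Proposition 1(b)

In each proof we draw the instance at random and specify an order. The infimum in (1) is at most the resulting average ratio. Since $\mathrm{OPT}\le m\max_ir_i$, it suffices to bound the average of $\mathrm{OPT}-\mathrm{REW}$ from below.

### C.1. Proof of Theorem 2

Let $\Delta=\frac m4\min\{1,1/\sqrt{pm}\}$, $\lambda_0=m/4$ and $\lambda_1=\lambda_0+\Delta$. Choose $l\in\{0,1\}$ uniformly and draw $h_1\sim\mathrm{Poi}(\lambda_l/q)$. Given $l$, the variables $n_1\sim\mathrm{Poi}(\lambda_l)$ and $s_1\sim\mathrm{Poi}(p\lambda_l/q)$ are independent. Type 2 arrives first. We condition on $n_2\ge m$, whose probability tends to one as $h_2\to\infty$.

Let $z$ be the inventory left after type 2 has arrived. The loss is at least $\min\{r_2,r_1-r_2\}\,|z-\min\{n_1,m\}|$. Given $l$, the variable $z$ is independent of $n_1$. By Jensen's inequality,
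$$\mathbb E_l|z-\min\{n_1,m\}|\ge\mathbb E_l|z-z_l|,\qquad z_l:=\mathbb E_l\min\{n_1,m\}.$$
The derivative of $\mathbb E\min\{\mathrm{Poi}(\lambda),m\}$ is $\Pr(\mathrm{Poi}(\lambda)<m)$, which is at least $1/2$ for $\lambda\le m/2$. So $z_1-z_0\ge\Delta/2$.

The Kullback–Leibler divergence of the law of $s_1$ under $l=1$ from its law under $l=0$ is at most $p\Delta^2/(q\lambda_0)\le1/2$. By Pinsker's inequality, the two laws of $z$ are within total variation distance $1/2$. Thus $\mathbb E_0|z-z_0|+\mathbb E_1|z-z_1|\ge\Delta/4$. Averaging over $l$ and dividing the loss by $r_1m$ proves the theorem. ∎

If $\min\{k,m\}<k_0$ for an absolute constant $k_0$, then
$$\tfrac13\min\{1,\varepsilon\}\le\min\{1,\sqrt{k/(pm)}\}\le\sqrt{k_0}\min\{1,1/\sqrt{pm}\}.$$
In this case, Theorem 2 with rewards $1/2$ and $1/4$ implies both Theorem 3 and Proposition 1(b). We therefore assume below that $k,m\ge k_0$, with $k_0$ sufficiently large.

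### C.2. Proof of Proposition 1(b) and the First Term of Theorem 3

By leaving types empty, we may assume $k\le m$. Give every type $h=\lceil16m/k\rceil\le17m/k$ agents, and let the types arrive in a fixed order. Put $\nu=ph$ for a sample-only algorithm and $\nu=h$ for a general algorithm. Let
$$\delta=\min\{1/4,\ 1/(100\sqrt\nu)\},\qquad r_i=1/2+\delta\sigma_i,$$
where the $\sigma_i$ are independent uniform signs.

Let $x_i\in[0,h]$ be the amount allocated to type $i$. A general algorithm sees at most $h$ rewards of this type, and a sample-only algorithm uses only its $\mathrm{Bin}(h,p)$ sampled rewards. The divergence between the laws of these data under $\sigma_i=1$ and $\sigma_i=-1$ is at most $\frac{64}3\nu\delta^2$. Their total variation distance is therefore at most $0.04$, and $\mathbb E[\sigma_ix_i]\le0.02h$. The amount $x_+$ allocated to types with $\sigma_i=1$ satisfies
$$\mathbb Ex_+\le\tfrac12\Big(m+\sum_i\mathbb E[\sigma_ix_i]\Big)\le0.67m.$$

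The number $n_+$ of arrivals of those types has mean at least $kh/4$ and variance at most $kh^2/4$. Since $m\le kh/16$, Chebyshev's inequality gives $\Pr(n_+<m)\le64/(9k)\le0.1$.

Finally, $\mathrm{OPT}-\mathrm{REW}\ge2\delta(\min\{n_+,m\}-x_+)$, so the expected loss is at least $0.46\,\delta m$. This is at least $cm\min\{1,\sqrt{k/(pm)}\}$ for sample-only algorithms, and at least $cm\min\{1,\sqrt{k/m}\}$ for all algorithms. ∎

### C.3. Proof of the Second Term of Theorem 3

We need a distribution that has most of its mass at one positive point but shares many moments with its reflection. We build it from the classical Jackson kernel.

**Lemma 7 (Moment Matching).** *For each integer $D\ge1$, there is a random variable $U\in[-1,1]$ whose odd moments up to order $2D$ vanish, such that*
$$\mathbb EU^2\le\frac1{10D^2}\qquad\text{and}\qquad\Pr(U=u_0)\ge\frac58,\quad\text{where }u_0=\sin\frac1{16D}.$$

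*Proof.* Let $d=8D$ and
$$F(\varphi)=\sum_{|j|<d}(d-|j|)e^{\mathrm ij\varphi}=\frac{\sin^2(d\varphi/2)}{\sin^2(\varphi/2)}.$$
Over the circle, $F$ has mean $d$ and $F^2$ has mean $(2d^3+d)/3$. Take $18D$ equally spaced points on the circle, one of which is $1/(2d)$. Draw $\varphi$ from these points with probability proportional to $F(\varphi)^2$, and set $U=\sin\varphi$.

Averaging over these points gives the exact mean of every trigonometric polynomial of degree less than $18D$. For odd $l\le2D$, the function $F^2\sin^l$ is odd and has degree at most $18D-2$. So $\mathbb EU^l=0$. Since $F^2\sin^2\le4F$, we have $\mathbb EU^2\le6/d^2\le1/(10D^2)$. Finally, the point $1/(2d)$ has probability at least
$$\frac{(4d\sin\frac14)^4}{\frac94d\cdot\frac13(2d^3+d)}\ge0.959\cdot\frac23\cdot\frac{128}{129}>\frac58.\qquad∎$$

*Part 1: the two markets.* Set
$$D=\lceil2\ln(20k)\rceil,\qquad b=\frac{pm}{2q(k-1)},\qquad\beta=\tfrac14\min\{\sqrt D,\ D\sqrt b\},$$
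and define
$$\lambda(u)=b+\sqrt{2b}\,\beta u+\beta^2u^2\ \ge\ b/2.$$
Type $k$, the *anchor*, has reward $1/2$ and arrives first. Choose $h_k$ so large that $\Pr(n_k<m)\le0.01$. Choose a uniform sign $\sigma$. For each $i<k$, draw an independent copy $U_i$ of $U$ and set
$$\lambda_i=\lambda(\sigma U_i),\qquad r_i=\frac{\lambda_i}{\lambda_i+b}\in[1/3,1),\qquad h_i\sim\mathrm{Poi}\Big(\frac{\lambda_i+b}p\Big).$$
Given $\lambda_i$, the sampled successes, sampled failures and arrivals of type $i$ are independent Poisson variables. Their means are $\lambda_i$, $b$ and $\frac m{k-1}\cdot\frac{\lambda_i+b}{2b}$, respectively.

*Part 2: the sample hides the sign.* Let $\Lambda=b+\beta^2$ and $V_\pm=(\lambda(\pm U)-\Lambda)/\sqrt\Lambda$. For $|u|\le1$, Cauchy–Schwarz gives
$$(\lambda(u)-\Lambda)^2=\beta^2\big(\sqrt{2b}\,u-\beta(1-u^2)\big)^2\le2\beta^2\Lambda.$$
Hence $V_\pm^2\le D/8$. By Lemma 7, $V_+$ and $V_-$ have the same first $D$ moments.

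Under $\mathrm{Poi}(\Lambda)$, the likelihood ratios of $\mathrm{Poi}(\lambda)$ and $\mathrm{Poi}(\lambda')$ have inner product $e^{(\lambda-\Lambda)(\lambda'-\Lambda)/\Lambda}$. Let $\mathrm{TV}$ be the total variation distance between the two laws of one type's success count. Expanding the exponential gives
$$4\,\mathrm{TV}^2\le\sum_{j>D}\frac{(\mathbb EV_+^j-\mathbb EV_-^j)^2}{j!}\le4\sum_{j>D}(e/8)^j\le4e^{-D}.$$
The two laws of the whole sample are thus within distance $ke^{-D/2}\le1/20$. Let $y$ be the amount allocated to anchors. It is chosen before any other type arrives, so
$$|\mathbb E_+y-\mathbb E_-y|\le0.05m,\tag{15}$$
where the subscript gives the value of $\sigma$.

*Part 3: the sign matters.* Call a type $i<k$ *central* if $U_i=u_0$. Put $x=\beta u_0/\sqrt b\le1/64$, so that $\lambda(\pm u_0)=b(1\pm\sqrt2x+x^2)$. With $\delta=x/6$, central types have reward at least $1/2+\delta$ when $\sigma=1$, and at most $1/2-\delta$ when $\sigma=-1$. Since $u_0\ge1/(17D)$ and $b\le2pm/k$,
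$$\delta\ge c\min\Big\{1,\frac1{\sqrt{bD}}\Big\}\ge c\min\Big\{1,\sqrt{\frac k{pm\ln k}}\Big\}.\tag{16}$$

Let $n'$ count the central arrivals and $n''$ the other non-anchor arrivals. Under either sign,
$$\mathbb En'\ge\tfrac58\big(1-\tfrac x{\sqrt2}\big)m\ge0.618m,\qquad\mathbb E(n'+n'')=m\Big(1+\frac{\beta^2\,\mathbb EU^2}{2b}\Big)\le1.004m.$$
Hence $\mathbb En''\le0.39m$. Also $\operatorname{Var}n'\le2m+4m^2/(k-1)$, so $\mathbb E\min\{n',m\}\ge0.55m$ when $k_0$ is large enough.

If $\sigma=1$, at least $y+\min\{n',m\}-m$ units can be moved from anchors to unserved central agents, gaining at least $\delta$ each. If $\sigma=-1$, at least $m-y-n''$ units are unused or allocated to central agents. When $n_k\ge m$, these units can be moved to anchors, again gaining at least $\delta$ each. By (15), the two expected losses sum to at least
$$\delta\big(\mathbb E_+y-\mathbb E_-y+0.55m-0.39m-0.01m\big)\ge0.1\,\delta m.$$
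By (16), the average loss is at least $cm\min\{1,\sqrt{k/(pm\ln k)}\}$. Taking the larger of this bound and the one in Appendix C.2 proves Theorem 3. ∎
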